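\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Sp}{\Sigma^p_2}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}

\title{Redundancy in CNF Formulae:\\
A Sharp Threshold for the Size of\\ Irredundant Equivalent Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deleting redundant clauses from a CNF formula for as long as possible leaves an irredundant equivalent subset (I.E.S.). Liberatore proved that deciding whether an I.E.S.\ of at most a given size exists is $\Sp$-complete. We determine how far apart the two answers can be moved while keeping this complexity. Fix rationals $\alpha,\beta\in(0,1)$. Given a formula of $m$ clauses, the problem is to tell whether some I.E.S.\ has at most $m^\alpha$ clauses or every I.E.S.\ has at least $m-m^\beta$. It is coNP-complete if $\alpha+\beta\le 1$, and $\Sp$-complete if $\alpha+\beta>1$. Hardness holds for unsatisfiable formulae with at most three literals per clause and at most three occurrences per variable. In particular, the least number of clauses to keep and the greatest number of clauses to delete are both $\Sp$-hard to approximate within $m^{1-\eps}$, for every $\eps>0$. The $\Sp$-hardness extends to every finite Boolean constraint language outside Schaefer's six tractable classes.
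\end{abstract}

\section{Introduction}

A set of clauses can often be shortened by deleting clauses that follow from the others. When no more can be deleted, what is left is an \emph{irredundant equivalent subset}, or I.E.S. The outcome depends on the order of the deletions, and one order may leave far fewer clauses than another. This paper is about the size of the best outcome. For an unsatisfiable formula, that is the size of a smallest unsatisfiable core.

Liberatore \cite{Lib} classified the basic decision problems about I.E.S.'s. His Theorem~3 states that the existence of an I.E.S.\ with at most $k$ clauses is $\Sp$-complete. Polynomially many calls to a satisfiability solver therefore cannot find a smallest I.E.S., unless the polynomial hierarchy collapses. Exact optimality, however, is seldom required. If a tiny part of a formula implies all the rest, one might hope that a solver can at least discard a good share of the clauses. We determine, up to a factor $m^\eps$, how many it can be guaranteed to discard.

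Approximation at the second level of the hierarchy was studied by Umans \cite{Uma99}. He proved that the DNF form of our problem, called \textsc{Irredundant}, is $\Sp$-hard to approximate. For several variants of DNF minimization he obtained the factor $s^{1/4-\eps}$, where $s$ is the size of the instance. Dick and Umans \cite{DU} raised it to $s^{1/3-\eps}$ or $s^{1/2-\eps}$, depending on the variant, and gave for one variant a matching randomized algorithm with an NP oracle. We know of no larger exponent for the subset problem, and of no $\Sp$-hardness of approximation for the number of deletable clauses.

The factor $s^{1-\eps}$ is known for \textsc{Succinct Set Cover}, by Umans's reduction with the dispersers of Ta-Shma, Umans and Zuckerman \cite{TUZ}; see also \cite{GK}. In that problem an entire formula is kept or dropped at unit cost, so the clauses that carry out a computation are almost free. In ours, every clause is counted and every clause may be deleted.

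Minimization in which the shorter formula need not be part of the given one is a different problem, which we do not treat. It is $\Sp$-complete for DNF formulae \cite{Uma01} and for arbitrary formulae \cite{BU,Jaa}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
Problem & Complexity\\
\hline
$\mu\le m^\alpha$ versus $\mu\ge m-m^\beta$, for $\alpha+\beta\le1$ & coNP-complete\\
$\mu\le m^\alpha$ versus $\mu\ge m-m^\beta$, for $\alpha+\beta>1$ & $\Sp$-complete\\
Approximating $\mu$ within $m^{1-\eps}$ & $\Sp$-hard\\
Approximating $m-\mu$ within $m^{1-\eps}$ & $\Sp$-hard\\
\hline
\end{tabular}
\caption{Results. The formula has $m$ clauses and its smallest I.E.S.\ has $\mu$. The constants $\alpha,\beta,\eps\in(0,1)$ are rational.}
\label{results}
\end{table}

Table~\ref{results} lists our results. All reductions are deterministic and many-one. They produce unsatisfiable formulae with at most three literals per clause and at most three occurrences per variable. Section~\ref{other} carries the $\Sp$-hardness over to satisfiable formulae with at most four literals per clause, and to Boolean constraints other than clauses.

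The main reduction borrows two ideas from Umans \cite{Uma99}: a monotone function that encodes a quantified formula through a disperser, and the composition of this function with itself. We use the fact that a short refutation needs only a small part of the composition. The new component is a network of Horn clauses that supplies the inputs of the composition. Each input follows from few clauses of the network, yet deleting any sufficiently large set of clauses releases almost all inputs together. This network is what reaches every point above the line $\alpha+\beta=1$.

\section{Redundancy and the Size of I.E.S.'s}

A CNF formula $\Pi$ is a finite set of non-tautological clauses. We write $|\Pi|$ for its number of clauses and $\|\Pi\|$ for its number of literal occurrences. It is a \emph{$(3,3)$-formula} if each clause has at most three literals and each variable occurs in at most three clauses. Logarithms are in base two.

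\begin{definition}
An I.E.S.\ of $\Pi$ is an inclusion-minimal subset of $\Pi$ that is equivalent to $\Pi$. We let $\mu(\Pi)$ be the least size of an I.E.S., and $\rho(\Pi)=|\Pi|-\mu(\Pi)$.
\end{definition}

Call $R\subseteq\Pi$ \emph{deletable} if $\Pi\setminus R\models R$. Then $\rho(\Pi)$ is the greatest size of a deletable set. If $\Pi$ is unsatisfiable, its equivalent subsets are its unsatisfiable subsets.

\begin{definition}
Let $\alpha,\beta\in(0,1)$ be rational. The instances of $\Gap(\alpha,\beta)$ are formulae $\Pi$ whose number $m$ of clauses satisfies $m^\alpha+m^\beta<m$. An instance is positive if $\mu(\Pi)\le m^\alpha$, and negative if $\rho(\Pi)\le m^\beta$.
\end{definition}

The condition on $m$ holds for all large $m$ and makes the two cases disjoint. This promise problem is \emph{in} a class if some language of the class contains all positive instances and no negative one. It is \emph{hard} for the class if every language of the class has a polynomial-time reduction mapping members to positive instances and non-members to negative ones.

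The rest of this section prepares the complexity analysis. The first lemma gives the upper bound. When a small equivalent subset exists, a deletable set can be found in a list that does not depend on the content of the clauses.

\begin{lemma}\label{list}
Let $k,r$ be integers with $1\le k,r\le m/4$, and let $c=\lfloor 4kr/m\rfloor$. In time $m^{O(c+1)}$ one can list subsets of $\{1,\dots,m\}$, each of size at least $r$, such that every set of size at most $k$ is disjoint from one of them.
\end{lemma}

\begin{proof}
Take $\lfloor m/(2r)\rfloor\ge m/(4r)$ disjoint blocks of size $2r$. List every set obtained from a block by removing at most $c$ elements. These sets have size at least $r$, because $c\le r$. By averaging, a set of size at most $k$ meets some block in at most $c$ elements.
\end{proof}

The lower bound uses dispersers. Guruswami, Umans and Vadhan \cite{GUV} prove the following. For every constant $\sigma>0$, all integers $1\le\kappa\le\ell$ and all $\eps>0$, there is a polynomial-time computable function from $\{0,1\}^\ell\times\{0,1\}^d$, with $d=O(\log\ell+\log(1/\eps))$, to strings of a fixed length at least $(1-\sigma)\kappa$. Its output is $\eps$-close to uniform whenever its first argument has min-entropy at least $\kappa$ and its second is uniform and independent. We only need this consequence.

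\begin{lemma}\label{disperser}
Fix rationals $\delta,\eps>0$. There is a constant $c$ such that, for all integers $\ell\ge2$ and $j\ge1$, each $u\in\{0,1\}^\ell$ can be given a set $E(u)\subseteq\{0,1\}^j$ of size at most $\ell^c$, computable in time polynomial in $\ell+j$, so that
\[
\Bigl|\bigcup_{u\in U}E(u)\Bigr|\ge(1-\eps)2^j
\quad\text{whenever}\quad |U|\ge 2^{\lceil(1+\delta)j\rceil}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\lceil(1+\delta)j\rceil$. If $\kappa>\ell$, the condition is void. Otherwise use the function above with $\sigma=\delta/(1+\delta)$, truncated to $j$ bits, and let $E(u)$ be its set of values with first argument $u$. A distribution that is $\eps$-close to uniform has support of size at least $(1-\eps)2^j$.
\end{proof}

We reduce from the validity of $\exists X\forall Y.\neg\Gamma$, where $\Gamma$ is a set of clauses. This is the $\Sp$-complete problem also used in \cite{Lib}. The next lemma is the construction of Umans \cite{Uma99}, which is also described in \cite{GK}. We include its proof because we need a constant $c_0$ that does not depend on $B$.

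\begin{lemma}[Umans]\label{gate}
There is an absolute integer constant $c_0\ge1$ with the following property. Let $n\ge2$, let $\exists X\forall Y.\neg\Gamma$ have size at most $n$, and let $B\ge n$ be a power of two. In time polynomial in $B$ one can build a CNF formula $G$, over variables $z_1,\dots,z_B$ and auxiliary variables, with $|G|+\|G\|\le B^{c_0}$ and such that the following holds. Say that $S\subseteq\{1,\dots,B\}$ \emph{blocks} $G$ if no model of $G$ has $\{i\mid z_i\text{ is true}\}=S$. Then:
\begin{enumerate}
\item supersets of blocking sets are blocking, and every $S$ with $|S|\ge B/2$ is blocking;
\item if the quantified formula is valid, some set of size at most $n^{c_0}$ is blocking;
\item if it is not valid, no $S$ with $|S|<B/2$ is blocking.
\end{enumerate}
\end{lemma}

\begin{proof}
Add unused variables so that $|X|=n$. Call $x\in\{0,1\}^n$ a \emph{witness} if $\Gamma$ is unsatisfiable under $X=x$. Identify each binary string $y$ of length at most $n$ with the string $y10\cdots0$ of length $n+1$. Apply Lemma~\ref{disperser} with $\delta=1$, $\eps=1/2$, $\ell=n+1$ and $2^j=B$, identifying $\{0,1\}^j$ with $\{1,\dots,B\}$. Put
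\[
C(x)=\bigcup\{E(y)\mid y\text{ is a prefix of }x\},
\]
so that $|C(x)|\le(n+1)^{c+1}$. We build $G$ so that $S$ is blocking exactly when $|S|\ge B/2$ or $C(x)\subseteq S$ for some witness $x$. The three properties then follow.

If $|S|<B/2$, fewer than $B^2$ strings $y$ have $E(y)\subseteq S$. The strings $x$ with $C(x)\subseteq S$ can then be listed in time polynomial in $B$: extend prefixes one bit at a time, discarding each $y$ with $E(y)\not\subseteq S$. The list has fewer than $B^2$ members.

Consider the algorithm that receives $S$ and $B^2$ assignments to $Y$. It rejects if $|S|\ge B/2$. Otherwise it computes the list, and accepts if, for every $i$ up to the length of the list, the $i$-th listed string and the $i$-th assignment together satisfy $\Gamma$. Some choice of assignments is accepted exactly when $S$ is meant not to be blocking. The running time is bounded by a fixed polynomial in $B$. Convert the algorithm into a circuit, and let $G$ be the usual clausal description of its gates together with a unit clause asserting acceptance.
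\end{proof}

The variables $z_i$ must be made expensive to derive. The usual way is to derive each of them from a large private group of clauses. But a whole group can then be deleted at the price of a single variable, so that many clauses are deletable in any case. The next lemma provides a network in which deletions cannot be concentrated in this way. A vertex counts as its own ancestor, and as reachable from itself.

\begin{lemma}\label{network}
Fix rationals $\lambda>1$, $\eta>0$ and $\eps\in(0,1)$. For every sufficiently large power of two $N$, one can build in time polynomial in $N$ a directed acyclic graph with $N$ distinguished sinks, called outputs, such that:
\begin{enumerate}
\item[(a)] there are at least $N^\lambda$ vertices;
\item[(b)] all in-degrees and out-degrees are at most $N^\eta$;
\item[(c)] each output has $O(N^{\lambda-1+\eta})$ ancestors;
\item[(d)] from every set of at least $N^{1+\eta}$ vertices, more than $(1-\eps)N$ outputs are reachable.
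\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $a\ge1$ with $(\lambda-1)/a<\eta$, and a rational $\delta>0$ with $(1+\delta)^{a+1}<1+\eta/2$. Define
\[
Q=\lceil N^{(\lambda-1)/a}\rceil,\qquad
j_{a+1}=\log N,\qquad
j_i=\lceil(1+\delta)j_{i+1}\rceil+1\quad(0\le i\le a).
\]
Since $j_0\le(1+\delta)^{a+1}\log N+O(1)$, we have $2^{j_i}\le N^{1+\eta/2}$ for all $i$ when $N$ is large.

Let $\ell=\lceil(\lambda+1+\eta)\log N\rceil$. For $0\le i\le a$, let $E_i$ be the map of Lemma~\ref{disperser} for the parameters $\delta$, $\eps/2$, $\ell$ and $j_{i+1}$. All sets $E_i(u)$ have size at most $t=\ell^c$. This is polylogarithmic in $N$, so we may assume $t\le Q\le N^\eta$.

The graph consists of layers $V_0,\dots,V_a$, followed by the outputs. The layer $V_0$ has $\lceil N^\lambda\rceil$ vertices. Once $V_i$ is built, give its vertices distinct names in $\{0,1\}^\ell$, and put
\[
P_{i,w}=\{u\in V_i\mid w\in E_i(u)\}\qquad\text{for }w\in\{0,1\}^{j_{i+1}}.
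\]
If $i<a$, split each $P_{i,w}$ into $\lceil|P_{i,w}|/Q\rceil$ groups of size at most $Q$. For each $w$ and each of its groups, create a new vertex of $V_{i+1}$ whose predecessors are the members of the group. Then $|V_{i+1}|\le(t/Q)|V_i|+N^{1+\eta/2}$, and by induction
\[
|V_i|\le(t/Q)^i\lceil N^\lambda\rceil+iN^{1+\eta/2}.
\]
This is at most $2^\ell$, so there are enough names. As $Q^a\ge N^{\lambda-1}$, it also gives $|V_a|=O(N^{1+\eta/2})$.

Finally, create one output for each $w\in\{0,1\}^{\log N}$. Call it \emph{heavy} if $|P_{a,w}|>N^\eta$. A heavy output has no predecessors. Any other output $w$ has the members of $P_{a,w}$ as predecessors. There are at most $t|V_a|/N^\eta=o(N)$ heavy outputs.

Property (a) holds because of $V_0$. Out-degrees are at most $t$ and in-degrees at most $N^\eta$, which gives (b). An output has at most
\[
1+N^\eta(1+Q+\dots+Q^a)=O(N^{\lambda-1+\eta})
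\]
ancestors, which gives (c).

For (d), let $Z$ be the set of vertices reachable from a set of size at least $N^{1+\eta}$. Some layer $V_i$ contains at least $(N^{1+\eta}-N)/(a+1)\ge2^{j_i}$ vertices of $Z$. Whenever
\[
|Z\cap V_i|\ge2^{j_i-1}=2^{\lceil(1+\delta)j_{i+1}\rceil},
\]
Lemma~\ref{disperser} shows that $Z$ meets $P_{i,w}$ for at least $(1-\eps/2)2^{j_{i+1}}$ strings $w$. If $i<a$, each such $w$ contributes a different vertex to $Z\cap V_{i+1}$, so the displayed inequality holds for $i+1$. It therefore holds for $i=a$, and $Z$ meets $P_{a,w}$ for at least $(1-\eps/2)N$ outputs $w$. All of these but the heavy ones are in $Z$. For large $N$ they are more than $(1-\eps)N$.
\end{proof}

\section{Complexity Results}

We now prove the results of Table~\ref{results}, starting with the easier side of the threshold.

\begin{theorem}\label{below}
If $\alpha,\beta\in(0,1)$ are rational and $\alpha+\beta\le1$, then $\Gap(\alpha,\beta)$ is coNP-complete. Membership holds for arbitrary CNF formulae, and hardness for unsatisfiable $(3,3)$-formulae.
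\end{theorem}

\begin{proof}
Membership: let $k=\lfloor m^\alpha\rfloor$ and $r=\lfloor m^\beta\rfloor+1$. For large $m$, Lemma~\ref{list} applies with $c\le8$ and gives a polynomial list of subsets of $\Pi$. For the finitely many other values of $m$, list all subsets of size at least $r$. In a positive instance, some listed set avoids a smallest I.E.S.\ and is therefore deletable. In a negative instance, no set of size at least $r$ is deletable. The existence of a deletable set in the list is a disjunction of polynomially many entailments, so it is in coNP.

Hardness: unsatisfiability of $(3,3)$-formulae is coNP-complete \cite{Tov}. Given such a formula $\Gamma$, we pad it, as in \cite{Lib}, with a minimally unsatisfiable set on new variables:
\[
\Pi=\Gamma\cup\{v_1,\ v_1\to v_2,\ \dots,\ v_{q-1}\to v_q,\ \neg v_q\}.
\]
Choose $q$ polynomially large, so that $m=|\Pi|$ satisfies $m^\alpha+m^\beta<m$ and $|\Gamma|\le m^{\min(\alpha,\beta)}$. If $\Gamma$ is unsatisfiable, then $\mu(\Pi)\le|\Gamma|\le m^\alpha$. Otherwise every unsatisfiable subset contains all the new clauses, and $\rho(\Pi)=|\Gamma|\le m^\beta$.
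\end{proof}

The main theorem says that the full complexity of the exact problem appears as soon as $\alpha+\beta$ exceeds one.

\begin{theorem}\label{above}
If $\alpha,\beta\in(0,1)$ are rational and $\alpha+\beta>1$, then $\Gap(\alpha,\beta)$ is $\Sp$-complete. Hardness holds for unsatisfiable $(3,3)$-formulae.
\end{theorem}

\begin{proof}
Membership: guess at most $m^\alpha$ clauses and check that they entail the others.

Hardness: choose a rational $\lambda$ with $1-\alpha<1/\lambda<\beta$. Then $\lambda>1$, and there is a rational $\eta>0$ such that
\begin{equation}\label{slack}
\lambda-1+4\eta<\alpha\lambda,\qquad 1+2\eta<\beta\lambda.
\end{equation}
Let $h=\lceil c_0/\eta\rceil$. These constants, and those hidden in the $O$-notation, depend only on $\alpha$ and $\beta$.

Let $\exists X\forall Y.\neg\Gamma$ have size at most $n$, where we take $n$ above a sufficiently large constant. Let $B$ be the least power of two with $B\ge n^h$, and put $N=B^h$ and $L=N^\eta$. Then $N$ is polynomial in $n$, and
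\begin{equation}\label{small}
n^{c_0h}\le B^{c_0}\le L.
\end{equation}
Build the formula $G$ of Lemma~\ref{gate}, and the network of Lemma~\ref{network} with $\eps=2^{-h}$. Vertices of the network other than the outputs are called \emph{inner}.

\paragraph{A formula with long clauses.}
Take a complete $B$-ary tree of height $h$ with root $p_0$, whose $N$ leaves are the outputs of the network. Every vertex of the network and every internal node of the tree is used as a variable. For a vertex $v$ of the network, define the clause
\[
H_v=v\vee\bigvee\{\neg u\mid u\text{ is a predecessor of }v\}.
\]
For an internal node $p$, take a copy of $G$ with new auxiliary variables, replace each $z_i$ by the $i$-th child of $p$, and add the literal $p$ to every clause. Call the result $G_p$. Let
\[
\Phi=\{H_v\mid v\text{ is a vertex of the network}\}\ \cup\ \bigcup_pG_p\ \cup\ \{\neg p_0\}.
\]
By (\ref{small}) and property (b), every clause of $\Phi$ has $O(L)$ literals and every variable has $O(L)$ occurrences. Moreover, $\|G_p\|\le L$, and there are fewer than $N$ internal nodes.

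The clauses $G_p$ force $p$ to be true whenever the indices of its true children form a blocking set. The clauses $H_v$ force all vertices to be true. All nodes of the tree are then forced to be true, so $\Phi$ is unsatisfiable.

\paragraph{The $(3,3)$-formula.}
We transform $\Phi$ in two steps. They are the standard ones (see \cite{Tov}), except that inner vertices receive a path of implications rather than a cycle.

First, replace each variable $v$ that has $d$ occurrences by copies $v^1,\dots,v^d$, one per occurrence. If $v$ is a vertex of the network, $v^1$ is its occurrence in $H_v$. Add the clauses $v^{i-1}\to v^i$ for $2\le i\le d$. If $d\ge2$ and $v$ is not an inner vertex, also add $v^d\to v^1$. The added clauses are the \emph{links} of $v$.

Second, replace each renamed clause $l_1\vee\dots\vee l_q$ of $\Phi$ by $q$ \emph{pieces}
\[
l_1\vee e_1,\quad\neg e_1\vee l_2\vee e_2,\quad\dots,\quad\neg e_{q-1}\vee l_q,
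\]
where the variables $e_j$ are new. A unit clause is its own piece. The pieces together imply the renamed clause. Making $e_j$ true exactly for $j<i$ satisfies all pieces other than the $i$-th, and the $i$-th as well if $l_i$ is true. Hence:
\begin{quote}
$(*)$ If a renamed clause has a true literal, or one of its pieces is deleted, then its variables $e_j$ can be set to satisfy all its remaining pieces.
\end{quote}

The output of the reduction is the set $\Pi$ of all links and pieces. Each copy occurs in one piece and at most two links, so $\Pi$ is a $(3,3)$-formula. It is built in polynomial time, and $m=|\Pi|\ge N^\lambda$ by property (a).

For $\Phi'\subseteq\Phi$, let $\Pi[\Phi']$ consist of the pieces of the clauses of $\Phi'$ and all links of the variables occurring in $\Phi'$. If $\Phi'$ is unsatisfiable, so is $\Pi[\Phi']$. To see this, take a model of $\Pi[\Phi']$ and give each variable $v$ of $\Phi'$ the value of $v^1$. If $v$ is not an inner vertex, all its copies have this value. If it is, then $v^1$ is its only positive occurrence, and $\neg v^i$ implies $\neg v^1$ through the links. Thus a true literal of a renamed clause gives a true literal of the original clause, and we obtain a model of $\Phi'$. In particular, $\Pi=\Pi[\Phi]$ is unsatisfiable.

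\paragraph{The quantified formula is valid.}
Let $C$ be a blocking set of size at most $n^{c_0}$. Let $T$ be the set of tree nodes reached from the root by moving only to children with index in $C$. By (\ref{small}), $|T|\le2n^{c_0h}\le2L$. Let $\Phi'$ consist of:
\begin{itemize}
\item the clause $\neg p_0$;
\item the clauses $G_p$, for the internal nodes $p\in T$;
\item the clauses $H_v$, for all ancestors $v$ in the network of the outputs in $T$.
\end{itemize}
The last group forces the outputs in $T$ to be true. Since supersets of $C$ are blocking, the second group then forces every node of $T$ to be true, including $p_0$. So $\Phi'$ is unsatisfiable.

By property (c), $|\Phi'|=O(N^{\lambda-1}L^2)$. Each clause of $\Phi'$ has $O(L)$ pieces and $O(L)$ variables, and each variable has $O(L)$ links. By (\ref{slack}), for large $n$,
\[
\mu(\Pi)\le|\Pi[\Phi']|=O(N^{\lambda-1+4\eta})\le N^{\alpha\lambda}\le m^\alpha.
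\]

\paragraph{The quantified formula is not valid.}
Let $R\subseteq\Pi$ have more than $N^{\beta\lambda}$ clauses. We construct a model of $\Pi\setminus R$. This proves $\rho(\Pi)\le N^{\beta\lambda}\le m^\beta$.

Charge each piece of $H_v$ to $v$. Charge each link $u^{i-1}\to u^i$ of an inner vertex $u$ to the successor $v$ whose renamed clause $H_v$ contains $\neg u^i$. Each vertex is charged $O(L)$ clauses. The uncharged clauses are the pieces of the sets $G_p$ and of $\neg p_0$, and the links of the variables other than inner vertices. There are $O(NL)$ of them.

Since $\beta\lambda>1+2\eta$, for large $n$ at least $N^{1+\eta}$ vertices are charged a clause of $R$. Let $Z$ be the set of vertices reachable from them. By property (d), fewer than $2^{-h}N=(B/2)^h$ outputs are outside $Z$. Give values to the copies of each vertex $v$ as follows:
\begin{itemize}
\item if $v\in Z$, all its copies are false;
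\item if $v\notin Z$ is an output, all its copies are true;
\item if $v\notin Z$ is inner, $v^i$ is true exactly when no link on the path from $v^1$ to $v^i$ belongs to $R$.
\end{itemize}
These values satisfy all links of vertices, except possibly links in $R$.

We check that $(*)$ applies to every $H_v$. If $v\notin Z$, the literal $v^1$ is true. If $v$ has a predecessor in $Z$, the negative literal of that predecessor is true. In the remaining case, $v$ is itself charged a clause of $R$. Either that clause is a piece of $H_v$, or it is a link into a copy $u^i$ occurring negatively in $H_v$, and then $u^i$ is false. So all pieces of $H_v$ outside $R$ can be satisfied.

It remains to treat the tree. A leaf is true when it is outside $Z$. Make an internal node true exactly when at least $B/2$ of its children are true. A true node at height $i$ has at least $(B/2)^i$ true leaves below it, so $p_0$ is false. If $p$ is true, $G_p$ is satisfied by any values of its auxiliary variables. If $p$ is false, the indices of its true children do not form a blocking set, by Lemma~\ref{gate}, so the auxiliary variables can be chosen to satisfy $G_p$. Give all copies of each internal node and of each auxiliary variable the value of the original. Their links are satisfied, and $(*)$ applies to all clauses of the sets $G_p$ and to $\neg p_0$. This completes the model of $\Pi\setminus R$.
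\end{proof}

The two ends of the line $\alpha+\beta=1$ correspond to the two natural optimization problems.

\begin{corollary}\label{ratio}
For every rational $\eps\in(0,1)$, each of the following distinctions is $\Sp$-hard on unsatisfiable $(3,3)$-formulae:
\begin{enumerate}
\item $\mu(\Pi)\le m^\eps$ versus $\mu(\Pi)\ge m-m^{1-\eps/2}$;
\item $\rho(\Pi)\ge m-m^{1-\eps/2}$ versus $\rho(\Pi)\le m^\eps$.
\end{enumerate}
Consequently, both $\mu$ and $\rho$ are $\Sp$-hard to approximate within $m^{1-\eps}$ on these formulae.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{above} with $(\alpha,\beta)=(\eps,1-\eps/2)$ and with $(\alpha,\beta)=(1-\eps/2,\eps)$. In both cases the ratio of the two bounds is at least $m^{1-\eps}/2$ for large $m$. Using $\eps/2$ in place of $\eps$ gives the last claim.
\end{proof}

The exponent is optimal. Any I.E.S.\ is within a factor $m$ of the optimum for both objectives, and one can be found with $m$ entailment tests. The syntactic restrictions are also tight unless the hierarchy collapses. With at most two literals per clause, or at most two occurrences per variable \cite{Tov}, entailment is polynomial, and the exact problem is in NP.

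When comparing exponents with earlier work, the measure of an instance matters. Our formulae have $\Theta(m)$ literal occurrences and can be written in $O(m\log m)$ bits, so the exponent is $1-\eps$ in these measures too. They also have $\Theta(m)$ variables. If an instance is measured by its number of clauses times its number of variables, the exponent becomes $1/2-\eps$. The guarantee of greedy set cover, which is linear in the number of variables, is trivial on these formulae.

We can now say how many clauses a satisfiability solver can be guaranteed to discard.

\begin{corollary}
Fix a rational $\alpha\in(0,1)$, and consider CNF formulae with $m$ large and $\mu(\Pi)\le m^\alpha$. A polynomial-time algorithm with an NP oracle can find a deletable set of more than $m^{1-\alpha}$ clauses. If, for some $\eps>0$, such an algorithm always finds one of more than $m^{1-\alpha+\eps}$ clauses, then $\Sp=\mathrm{P}^{\mathrm{NP}}$.
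\end{corollary}

\begin{proof}
For the first claim, test each member of the list in the proof of Theorem~\ref{below}, with $\beta=1-\alpha$. For the second, we may assume that $\eps<\alpha$ is rational. Given an instance of $\Gap(\alpha,1-\alpha+\eps)$, run the algorithm up to its time bound. Check with the oracle whether it returned a deletable set of more than $m^{1-\alpha+\eps}$ clauses. The check succeeds on positive instances and fails on negative ones, so Theorem~\ref{above} applies.
\end{proof}

\section{Other Kinds of Formulae}\label{other}

The formulae built so far are unsatisfiable, and their parts are clauses. We relax each of these features in turn.

\subsection{Satisfiable Formulae}

Liberatore \cite{Lib} removes unsatisfiability by adding a common literal to all clauses. This device preserves our gaps.

\begin{corollary}
The hardness results of Theorems~\ref{below} and~\ref{above} and of Corollary~\ref{ratio} also hold for satisfiable formulae with at most four literals per clause, with no bound on occurrences.
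\end{corollary}

\begin{proof}
Add a new variable $b$ to every clause of the unsatisfiable formula $\Pi$. The result is equivalent to $b$. A subset of it is equivalent to $b$ exactly when the corresponding subset of $\Pi$ is unsatisfiable. Thus $m$, $\mu$ and $\rho$ are unchanged.
\end{proof}

\subsection{Boolean Constraints}

Let $\Lambda$ be a finite set of nonempty Boolean relations. A \emph{$\Lambda$-formula} is a set of constraints, each applying a relation of $\Lambda$ to variables that need not be distinct. The definitions of $\mu$, $\rho$ and $\Gap(\alpha,\beta)$ carry over, with constraints in place of clauses. A $\Lambda$-formula \emph{defines} the relation obtained by projecting its models onto a given list of variables.

Schaefer \cite{Sch} proved that satisfiability of $\Lambda$-formulae is polynomial if $\Lambda$ is 0-valid, 1-valid, Horn, dual Horn, bijunctive or affine. We use his expressibility results for the remaining languages (see also \cite{CKS}). If $\Lambda$ is in none of these six classes, one of the following holds:
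\begin{enumerate}
\item[(i)] every Boolean relation is defined by a $\Lambda$-formula;
\item[(ii)] the relations defined by $\Lambda$-formulae are exactly those that are closed under complementing all coordinates.
\end{enumerate}

\begin{theorem}
Let $\alpha,\beta\in(0,1)$ be rational with $\alpha+\beta>1$. Restricted to unsatisfiable $\Lambda$-formulae, $\Gap(\alpha,\beta)$ is in NP if $\Lambda$ is in one of Schaefer's six classes, and is $\Sp$-complete otherwise.
\end{theorem}

\begin{proof}
Membership: guess at most $m^\alpha$ constraints and check that they are unsatisfiable. The check is polynomial in the six classes, and in coNP in general.

Hardness: take rationals $\alpha'<\alpha$ and $\beta'<\beta$ with $\alpha'+\beta'>1$. Let $\Pi$ be the formula built in Theorem~\ref{above} for $\alpha'$ and $\beta'$. We associate a relation $R_\gamma$ with each clause $\gamma\in\Pi$.

In case (i), $R_\gamma$ is the set of models of $\gamma$ over its variables. It omits exactly one tuple. In case (ii), introduce a variable $b$ shared by all clauses. Let $R_\gamma$ be the relation, on $b$ and the variables of $\gamma$, saying that $\gamma$ holds after each variable $v$ is replaced by $v\oplus b$. It omits exactly two tuples, which are complementary. In both cases $R_\gamma$ is definable, and the only definable relation properly containing it is the full one.

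Let $\Delta_\gamma$ be an inclusion-minimal $\Lambda$-formula defining $R_\gamma$, with private auxiliary variables. Up to renaming there are finitely many clauses of at most three literals, so these formulae can be taken from a fixed table, and $1\le|\Delta_\gamma|\le c$ for a constant $c$. By minimality, every proper subset of $\Delta_\gamma$ defines the full relation.

The sets $\Delta_\gamma$ are disjoint. A constraint common to $\Delta_\gamma$ and $\Delta_{\gamma'}$, with $\gamma\ne\gamma'$, would have no auxiliary variables. It would be implied by $R_\gamma$ and, by minimality, not be always true. It would therefore be equivalent to $R_\gamma$, and likewise to $R_{\gamma'}$, which is impossible.

Let $\Pi^*=\bigcup_\gamma\Delta_\gamma$. A subset of $\Pi^*$ is unsatisfiable exactly when the clauses $\gamma$ for which it contains all of $\Delta_\gamma$ form an unsatisfiable set. In case (ii) this uses the fact that any model can be complemented, if necessary, to make $b$ false. Hence $\Pi^*$ is unsatisfiable, and
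\[
|\Pi^*|\ge|\Pi|,\qquad\mu(\Pi^*)\le c\,\mu(\Pi),\qquad\rho(\Pi^*)\le c\,\rho(\Pi).
\]
We may assume that $m=|\Pi|$ is large enough that $cm^{\alpha'}\le m^\alpha$ and $cm^{\beta'}\le m^\beta$. Then $\Pi^*$ is a positive or a negative instance of $\Gap(\alpha,\beta)$ according as $\Pi$ is a positive or a negative instance of $\Gap(\alpha',\beta')$.
\end{proof}

\section{Conclusions}

We have classified the problem of telling whether $m^\alpha$ clauses of a formula suffice or at most $m^\beta$ can be deleted, for all rational $\alpha,\beta\in(0,1)$. It is coNP-complete on and below the line $\alpha+\beta=1$, and $\Sp$-complete above it. Unless the polynomial hierarchy collapses, trying to delete fixed blocks of clauses is therefore optimal in the worst case, up to a factor $m^\eps$, among polynomial-time methods that use a satisfiability solver.

Our hard formulae are equivalent to a contradiction or to a single literal, and they have linearly many variables. The proofs do not locate the threshold for satisfiable formulae with three literals per clause, for formulae whose clauses are all prime implicates, or for formulae with far fewer variables than clauses. We leave these cases open.

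\end{document}
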